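# One Partner Suffices in the Plane: Two-Truck Platoons from a Common Origin without Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

When platoons are limited to two trucks, a truck may still change partners along its route. We ask when this saves fuel if all trucks leave one origin and there are no time windows. In every normed plane, it never does. The routing problem with unlimited partner changes is then a matching problem. On a surface with geodesic polar coordinates, the same holds if and only if the circles around the origin are convex. If trucks travel both to and from a hub in the Euclidean plane, it holds if and only if the fuel consumption factor $\rho$ is at least $1/\sqrt2$. On road networks, changing partners can pay. There, matching minimizes the unrealized savings to within a factor $1/(1-\rho)$, and we show that achieving any smaller constant factor is NP-hard.

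## 1 Introduction

A truck that drives in a platoon uses only a fraction $\rho$ of its usual fuel. The simplest way to organize platoons is to give every truck at most one partner for its whole trip. Such plans are easy to compute, and a delay cannot spread beyond one pair. Plans in which trucks change partners are harder to find and to execute, so a planner needs to know what they are worth.

Bhoopalam et al. (2020) study this trade-off through settings $(N,M)$, in which a platoon has at most $N$ trucks and a truck joins at most $M$ platoons. They solve $(2,1)$ by matching and use integer programming for $(2,\infty)$. In their experiments with all trucks leaving Rotterdam, both settings save 8.8% of the fuel. This suggests a structural question: *for trucks with a common origin, when do $(2,1)$ and $(2,\infty)$ have exactly the same optimum?*

A common origin alone is not enough. Let roads of length $\lambda$ lead from the origin to towns $a$ and $b$, let roads of length 1 lead from these towns to a junction $z$, and let a road of length $\lambda$ lead from $z$ to $y$. Four trucks have destinations $a,b,y,y$. Each truck bound for $y$ can escort one of the other two, and the two escorts can then meet at $z$. This costs $2(1-\rho)$ more than the ideal in which every truck platoons along its entire shortest path. We call this excess the *loss* of the plan. With one partner per truck, the least loss for large $\lambda$ is 2, which is ten times as much when $\rho=0.9$.

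The same maneuver is available in the plane, as are much longer chains of escorts. Whether any of them pays depends on the geometry. Our contributions, for two-truck platoons without time windows, are as follows.

First, we prove that from a common origin in any normed plane, one partner per truck is optimal for any number of trucks (Theorem 1). In the Euclidean plane, this gives an exact cubic-time algorithm for $(2,\infty)$. Second, we extend this result to spaces of nonpositive curvature and characterize the polar surfaces on which it holds (Theorem 2). On a sphere, it holds up to the boundary of the hemisphere around the origin and no further. Third, we show that $\rho=1/\sqrt2$ is the exact threshold when trucks travel both to and from a hub in the Euclidean plane (Theorem 3). Finally, for a given network with spur roads allowed, we determine the worst-case value of changing partners (Theorem 4). We also show that, unless P = NP, no polynomial-time algorithm has a better constant guarantee on the loss than matching (Theorem 5).

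Section 2 reviews related work, and Section 3 defines the problem and derives a lower bound. Section 4 treats continuous spaces and Section 5 treats networks. Section 6 concludes.

## 2 Related literature

The closest work is Bhoopalam et al. (2020), whose cost model and settings we use. They reduce $(2,1)$ to matching and compute optimal meeting and split points for two trucks in the Euclidean plane. Their comparison of $(2,1)$ with $(2,\infty)$ is numerical and includes time windows. Kent and Richards (2015) use weighted Fermat points to route small aircraft formations, and then assign flights to formations. Xu et al. (2022) show that in an instance with just two trucks, it suffices to platoon once. Our question arises only for larger fleets.

Larsson et al. (2015) prove that platoon routing on networks is NP-hard even with a common origin and no deadlines. In their model, platoons have unlimited size and only followers save fuel. Their result therefore does not settle the case of two-truck platoons.

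Our continuous problem is a network design problem with flow-dependent costs in the sense of Gilbert (1967). For concave costs and a single source, some optimal network is a tree (Volz et al. 2013), and the problem includes the NP-hard Euclidean Steiner tree problem (Garey et al. 1977). With two-truck platoons, the cost per unit length of $k$ trucks is $\rho k$ for even $k$ and $\rho k+1-\rho$ for odd $k$. This cost is not concave, and the example in Section 1 shows that cycles can be necessary.

We borrow two tools. Our lower bound uses the parity argument behind $T$-joins (Edmonds and Johnson 1973). Our hardness proof starts from the coverage gap of Feige (1998), as extended by Ezra et al. (2023), and amplifies it by recursive composition. Couëtoux et al. (2017) use a self-reduction of this kind for the maximum labeled path problem. We need a version in which the good path repeats no label, and we prove it in Appendix A.

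## 3 Problem definition and properties

### 3.1 Problem definition

Trucks move in a metric space $(X,d)$ whose closed balls are compact. For a *network*, $X$ is the node set of a connected undirected graph with positive edge lengths, and $d$ is the shortest path distance. Each truck $k$ in a finite set $\mathcal K$ travels from the origin $o$ to a destination $v_k$. We write $r(x)=d(o,x)$. By reversing time, our results also apply to a common destination.

A *plan* is a finite sequence of legs that brings all trucks to their destinations. In a *leg*, $n\le N$ trucks located at a point $x$ move together along a shortest path to a point $y$. A *solo* leg has $n=1$ and costs $d(x,y)$. A *platoon* has $n\ge2$ and costs $n\rho\,d(x,y)$, where $\rho\in(1/2,1)$ is fixed. Each truck takes part in at most $M$ platoons. Waiting is free, and there are no time windows unless we say otherwise. For $N=2$, this model also covers different savings for leader and follower, since only their sum matters.

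The *loss* of a plan is its cost minus $\rho\sum_k r(v_k)$. This is the part of the potential savings that the plan fails to realize. Let $\Delta(N,M)$ be the infimum of the loss in setting $(N,M)$. We say that *one partner suffices* in $(X,o)$ if $\Delta(2,\infty)=\Delta(2,1)$ for every choice of trucks and destinations.

### 3.2 Basic properties

Define the reduced cost of a solo leg by
$$c(x,y)=d(x,y)-\rho\,\big(r(y)-r(x)\big).$$
It satisfies $c(x,z)\le c(x,y)+c(y,z)$ and $c(x,y)\ge(1-\rho)d(x,y)$.

**Property 1** *The loss of a plan is a sum of nonnegative terms, one for each leg. A solo leg from $x$ to $y$ contributes $c(x,y)$, and a platoon of $n$ trucks contributes $n\rho\,(d(x,y)-r(y)+r(x))$.*

*Proof.* The differences $r(y)-r(x)$ along the route of truck $k$ add up to $r(v_k)$. Nonnegativity follows from the triangle inequality. □

Two trucks that platoon from $o$ to a split point $s$ and continue alone to $u$ and $v$ thus lose $c(s,u)+c(s,v)$. We define the *pair loss*
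$$\ell(u,v)=\min_{s\in X}\{c(s,u)+c(s,v)\}.$$
The lower bound on $c$ and the choices $s=u$ and $s=v$ give
$$(1-\rho)\,d(u,v)\le \ell(u,v)\le\min\{c(u,v),c(v,u)\}\le d(u,v).\tag{1}$$
In particular, $\ell(o,v)=c(o,v)$. The pair loss need not satisfy the triangle inequality. Let $\ell^*(u,v)$ be the infimum of $\sum_i\ell(x_{i-1},x_i)$ over all chains $u=x_0,\dots,x_m=v$. Then $(1-\rho)d\le\ell^*\le\ell$.

List the destinations with multiplicity, and add $o$ to the list if $|\mathcal K|$ is odd. For a weight function $w$, let $\mu(w)$ be the minimum weight of a perfect matching of this list.

**Property 2** *Take one walk from $o$ to each $v_k$. Group some of the steps into disjoint couples with identical endpoints, and call the remaining steps single. Then the sum of $\ell(x,y)$ over the single steps $(x,y)$ is at least $\mu(\ell^*)$.*

*Proof.* Consider the undirected multigraph of single steps. Removing a couple does not change any degree parity. Hence the degree of a point has the same parity as its number of occurrences in the list. Attach one pendant vertex for each entry of the list. The pendant vertices are now exactly the vertices of odd degree, so they can be paired by edge-disjoint paths. The single steps on the path between entries $u$ and $v$ have total weight at least $\ell^*(u,v)$. □

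**Proposition 1** *For every instance,*
$$\mu(\ell^*)\le\Delta(2,\infty)\le\Delta(2,1)=\mu(\ell).$$

*Proof.* In a $(2,\infty)$ plan, each platoon is a couple of identical steps. Properties 1 and 2 and inequality (1) give the first inequality.

A perfect matching defines a $(2,1)$ plan whose loss is its $\ell$-weight. Matched trucks platoon to their best split point, and a truck matched with the extra entry $o$ drives alone.

Conversely, consider any $(2,1)$ plan. If trucks $i$ and $j$ split at $s$, they lose at least $c(s,v_i)+c(s,v_j)\ge\ell(v_i,v_j)$. A truck $k$ that never platoons loses at least $c(o,v_k)$. Match the latter trucks arbitrarily, using the extra entry if needed. Since $c(o,u)+c(o,v)\ge\ell(u,v)$, the plan loses at least $\mu(\ell)$. □

The next proposition reduces all possible arrangements of platoons to an inequality on three points. It compares the best split toward $a$ and $b$ with a merge from $a$ and $b$.

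**Proposition 2** *One partner suffices in $(X,o)$ if*
$$\ell(a,b)\le c(a,z)+c(b,z)\qquad\text{for all }a,b,z\in X.\tag{2}$$

*Proof.* Given $u,z,v$, let $a$ and $b$ be optimal split points for $(u,z)$ and $(z,v)$. Let $s$ be an optimal split point for $(a,b)$. Then
$$\ell(u,v)\le c(s,u)+c(s,v)\le \ell(a,b)+c(a,u)+c(b,v)\le\ell(u,z)+\ell(z,v),$$
where the last step uses (2). So $\ell=\ell^*$, and Proposition 1 applies. □

## 4 Platoon pairs in continuous spaces

### 4.1 Normed planes

**Theorem 1** *Let $X=\mathbb R^2$ with any norm. For trucks with a common origin and no time windows, $\Delta(2,\infty)=\Delta(2,1)=\mu(\ell)$.*

*Proof.* Inequality (2) asks for a point $s$ with $G(s)\le0$, where
$$G(s)=d(s,a)+d(s,b)-d(z,a)-d(z,b)+2\rho\,\big(r(s)+r(z)-r(a)-r(b)\big).$$
Both sides of (2) are continuous, so we may assume that $p=a-z$ and $q=b-z$ are linearly independent. Write $P=\|p\|$, $Q=\|q\|$ and $o=z+\xi p+\eta q$. By symmetry, assume that $\xi\le\eta$. The following five cases are exhaustive. In two of them, we use that $G(s)$ is affine in $\rho$ for fixed $s$, so that it is enough to check $\rho=0$ and $\rho=1$.

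*Case 1: $\eta\le0$.* Here $z$ lies in the triangle $oab$. By convexity, $r(z)\le\max\{r(a),r(b)\}$. If $r(z)\le r(a)$, then
$$G(b)=d(a,b)-P-Q+2\rho\,(r(z)-r(a))\le0.$$
If $r(z)\le r(b)$, then $G(a)\le0$ in the same way.

*Case 2: $\xi<0<\eta$ and $\xi+\eta<1$.* The segment $oa$ crosses the segment $zb$ at $z+\frac{\eta}{1-\xi}q$. The triangle inequality through this point gives $r(z)+d(a,b)\le r(a)+Q$. Take $s=b$. At $\rho=0$, we have $G(b)=d(a,b)-P-Q\le0$. At $\rho=1$,
$$G(b)=\big(d(a,b)+r(z)-r(a)-Q\big)+\big(r(z)-r(a)-P\big)\le0.$$

*Case 3: $0\le\xi\le\eta\le1$.* Take $s=o$. We have
$$r(a)+r(b)\le(1-\xi)P+\eta Q+\xi P+(1-\eta)Q=P+Q,$$
so $G(o)\le0$ at $\rho=0$. At $\rho=1$, we have $G(o)=(r(z)-r(a)-P)+(r(z)-r(b)-Q)\le0$.

*Case 4: $\xi<1\le\eta$ and $\xi+\eta\ge1$.* Put $\tau=(1-\xi)/\eta\in(0,1]$ and take
$$s=a+(o-a)/\eta=b+(1-\tau)p.$$
Let $\sigma=d(s,a)=\|q-\tau p\|\ge Q-\tau P$. Since $s$ lies on the segment $oa$, we have $r(s)=r(a)-\sigma$. Using $r(z)-r(b)\le Q$ and $\rho>1/2$, we obtain
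$$G(s)\le(2\rho-1)(Q-\sigma)-\tau P\le(2\rho-2)\tau P\le0.$$

*Case 5: $\xi\ge1$.* Take $s=a+b-z$, so that $d(s,a)+d(s,b)=P+Q$. With $m=\xi+\eta-1>0$, comparing coefficients of $p$ and $q$ shows that
$$o-z=\frac{\xi(o-a)+\eta(o-b)}{m},\qquad o-s=\frac{(\eta-1)(o-a)+(\xi-1)(o-b)}{m}.$$
All coefficients are nonnegative. Taking norms and adding gives $r(z)+r(s)\le r(a)+r(b)$, so $G(s)\le0$. □

We record three consequences for the Euclidean plane. In the second, truck $k$ has earliest departure time $a_k$, latest arrival time $l_k$ and direct travel time $t_k$, and all trucks have the same speed.

**Corollary 1** *Consider trucks with a common origin in the Euclidean plane.*

1. *Without time windows, an optimal $(2,\infty)$ plan can be found with $\mathcal O(|\mathcal K|^3)$ arithmetic operations and square roots.*
2. *This plan remains feasible and optimal under time windows if some time $t$ satisfies $a_k\le t$ and $t+t_k\sqrt{2/(1+\rho)}\le l_k$ for all $k$.*
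3. *Its cost is at most $(1+2\rho)/(3\rho)$ times the cost of any $(N,M)$ plan. This factor is tight for $N\ge3$.*

*Proof.* (1) Each $\ell(u,v)$ is a weighted Fermat problem on the three points $o,u,v$, which has a closed-form solution (Gilbert 1967; Bhoopalam et al. 2020, Appendix A). A minimum weight perfect matching takes cubic time (Gabow 1990).

(2) Let all trucks leave at time $t$, and place $o$ at zero. Consider a truck with destination $u$ and optimal split point $s$. If $s\in\{o,u\}$, its route is straight. Otherwise, let $e$ and $e'$ be the unit vectors along $s$ and $u-s$. The distance from $s$ to the partner's destination is 1-Lipschitz in $s$, so optimality gives $\|2\rho e-e'\|\le1$. This means that $\langle e,e'\rangle\ge\rho$. With $A=\|s\|$ and $B=\|u-s\|$, we get
$$\|u\|^2\ge A^2+B^2+2\rho AB\ge\tfrac{1+\rho}{2}(A+B)^2.$$
Hence the truck arrives in time. Time windows cannot lower the optimal cost.

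(3) Divide every platoon into pairs and at most one solo truck. For odd $n\ge3$, this multiplies its cost by $((n-1)\rho+1)/(n\rho)\le(1+2\rho)/(3\rho)$. Now apply Theorem 1. Three trucks with the same destination attain the bound. □

For $\rho=0.9$, part 2 requires a slack of 2.6% of the travel time, and the factor in part 3 is about 1.037.

### 4.2 Curved spaces

A geodesic space is *CAT(0)* if distances between points on the sides of a geodesic triangle never exceed the corresponding distances in the Euclidean triangle with the same side lengths (Bridson and Haefliger 1999). Examples are Euclidean spaces of any dimension, and polygonal regions without holes in which routes must stay inside the region.

A *polar surface* is a disk $r\le R$, or a plane if $R=\infty$, with a smooth Riemannian metric that has the form
$$dr^2+f(r,\theta)^2\,d\theta^2,\qquad f>0\text{ for }r>0,$$
in polar coordinates around $o$. The circles around $o$ have nonnegative geodesic curvature exactly when $\partial f/\partial r\ge0$.

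**Theorem 2** *Consider trucks with a common origin $o$ and no time windows.*

1. *One partner suffices in every CAT(0) space with compact closed balls.*
2. *On a polar surface, one partner suffices if and only if $\partial f/\partial r\ge0$ everywhere. If this condition fails, some instance with four trucks has $\Delta(2,2)<\Delta(2,1)$.*

*Proof.* We first prove both sufficiency statements by verifying (2). Let $\gamma:[0,T]\to X$ follow shortest paths from $a$ to $z$ and from $z$ to $b$ at unit speed. Write $r(t)=r(\gamma(t))$, $V(t)=\int_0^t|r'|$ and $V=V(T)\le T$. Since $2r(z)-r(a)-r(b)\le V$,
$$c(a,z)+c(b,z)\ge T-\rho V.\tag{3}$$
If $V\ge r(a)+r(b)$, the right side is at least $(1-\rho)V\ge c(o,a)+c(o,b)$, and (2) holds.

Otherwise, we deform $\gamma$ so that its radial motion is first inward and then outward. Put
$$\tilde r(t)=\max\{r(a)-V(t),\ r(b)-V+V(t)\}.$$
Then $\tilde r\le r$, with equality at $0$ and $T$, and $|\tilde r'|=|r'|$ almost everywhere. Since $|r(a)-r(b)|\le V$, the two terms in the maximum agree at some $t_0$. There $\tilde r$ takes its minimum value $(r(a)+r(b)-V)/2>0$. Let $\tilde\gamma(t)$ be the point at distance $\tilde r(t)$ from $o$ on the shortest path from $o$ to $\gamma(t)$.

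We claim that $\tilde\gamma$ has length at most $T$. On a polar surface with $\partial f/\partial r\ge0$, its squared speed is
$$\tilde r'^2+f(\tilde r,\theta)^2\theta'^2\le r'^2+f(r,\theta)^2\theta'^2=1.$$
In a CAT(0) space, let $\psi$ be the angle at $o$ in the Euclidean comparison triangle for $o,\gamma(t_1),\gamma(t_2)$. Using subscripts for values at $t_1$ and $t_2$, the law of cosines gives
$$d(\tilde\gamma_1,\tilde\gamma_2)^2-(\tilde r_1-\tilde r_2)^2\le4\tilde r_1\tilde r_2\sin^2\tfrac\psi2\le4r_1r_2\sin^2\tfrac\psi2=d(\gamma_1,\gamma_2)^2-(r_1-r_2)^2.$$
Thus $\tilde\gamma$ is Lipschitz. Dividing by $(t_1-t_2)^2$ and taking limits shows that its speed is at most 1 almost everywhere. The length of a Lipschitz curve is the integral of its speed, so the claim follows.

For $s=\tilde\gamma(t_0)$, we now have
$$c(s,a)+c(s,b)\le T-\rho\,\big(r(a)+r(b)-2r(s)\big)=T-\rho V.$$
Together with (3), this proves (2).

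For necessity, suppose that $\partial f/\partial r<0$ somewhere. Then this also holds on a coordinate rectangle $W$ centered at a point $(r_0,\theta_0)$ with $0<r_0<R$. Let $a,b=(r_0,\theta_0\pm\varepsilon)$ for small $\varepsilon>0$. Put $w=f(r_0,\theta_0)\varepsilon$ and $\phi=\arccos\rho$. Near $(r_0,\theta_0)$, the metric is asymptotically flat, so $d(a,b)=2w+o(\varepsilon)$. The split point $(r_0-w\cot\phi,\theta_0)$ gives
$$\ell(a,b)\le\frac{2w}{\sin\phi}-2\rho w\cot\phi+o(\varepsilon)=2w\sin\phi+o(\varepsilon)<d(a,b).$$
Hence an optimal split point $s$ has $r(s)<r_0$. Shortest paths from $s$ to $a$ and $b$ have total length at most $\ell(a,b)/(1-\rho)=\mathcal O(\varepsilon)$, so they stay in $W$.

Reflect these paths by replacing $r$ with $r_0+|r-r_0|$. This fixes $a$ and $b$ and sends $s$ to a point $z$ with $r(z)-r_0=r_0-r(s)$. Since $\partial f/\partial r<0$ on $W$, the total length strictly decreases unless both paths are radial wherever $r<r_0$. In that event, both geodesics would lie on the radial line through $s$, which is impossible because $a$ and $b$ have different angles. Therefore
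$$c(a,z)+c(b,z)<\ell(a,b).$$

Fix $\bar r\in(r_0,R)$, and let $y$ be the point at radius $\bar r$ on the radial line through $z$. Consider destinations $a,b,y,y$. The escort plan of Section 1 has loss $c(a,z)+c(b,z)$. Both $\ell(a,y)$ and $\ell(b,y)$ are at least $(1-\rho)(\bar r-r_0)$, so for small $\varepsilon$ we have $\Delta(2,1)=\mu(\ell)=\ell(a,b)$. □

On the unit sphere, $f=\sin r$. One partner therefore suffices on a spherical cap centered at $o$ if and only if the cap is at most a hemisphere. If all destinations lie in that hemisphere, leaving it does not help, since reflection in its boundary folds any plan back at no extra cost. In this model, the statement applies to two-aircraft formations that leave one airport on flights of up to about 10,000 km.

### 4.3 Trucks to and from a hub

We now let every truck either start at $o$ (*outbound*) or end at $o$ (*inbound*). The loss is still the cost minus $\rho$ times the sum of the direct distances. An inbound and an outbound truck may share a sideways leg, which we call a *mixed* platoon.

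**Theorem 3** *In the Euclidean plane without time windows, $\Delta(2,\infty)=\Delta(2,1)$ holds for all sets of inbound and outbound trucks if and only if $\rho\ge1/\sqrt2$.*

*Proof.* Place $o$ at zero and let $\phi=\arccos\rho$. We first show that
$$\ell(u,v)\le d(u,v)\sin\phi.\tag{4}$$
Let $m$ be the midpoint of $uv$, $w=d(u,v)/2$ and $h=w\cot\phi$. By the parallelogram law, any $s$ within distance $h$ of $m$ satisfies
$$d(s,u)+d(s,v)\le2\sqrt{h^2+w^2}=2w/\sin\phi.$$
If $r(m)\ge h$, take $s$ on the segment $om$ at distance $h$ from $m$. Then $r(u)+r(v)\ge2r(s)+2h$, so $\ell(u,v)\le2w/\sin\phi-2\rho h=2w\sin\phi$. If $r(m)<h$, take $s=o$. Then $\ell(u,v)\le(1-\rho)\,2w/\sin\phi\le2w\sin\phi$. This proves (4).

As in Property 1, the loss is a sum of nonnegative terms, where the sign of $r(y)-r(x)$ is reversed for inbound trucks. A solo leg contributes $c(x,y)$ or $c(y,x)$, which is at least $\ell(x,y)$. A mixed platoon contributes $2\rho\,d(x,y)$.

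Suppose that $\rho\ge1/\sqrt2$. Then $\rho\ge\sin\phi$, so by (4) a mixed platoon contributes at least $2\ell(x,y)$. Apply Property 2 to the outbound routes, counting solo and mixed legs as single steps. Do the same for the reversed inbound routes. The loss is then at least the sum of the two matching bounds. By Theorem 1 and Proposition 2, $\ell^*=\ell$, so planning pairs separately in the two groups attains this sum.

Suppose that $\rho<1/\sqrt2$. Let $u=(\lambda,1)$ and $v=(\lambda,-1)$, with one outbound and one inbound truck for each point. The outbound trucks platoon to $u$. One of them continues to $v$ with the inbound truck from $u$. The inbound trucks then platoon from $v$ to $o$. This plan loses $4\rho$.

Now consider a $(2,1)$ plan. If some truck has no partner in its own group, all its legs are solo or mixed, and the loss is at least $(1-\rho)\lambda$. Otherwise, the loss is at least $2\ell(u,v)$. Projecting $u-s$, $v-s$ and $s$ onto $(\cos\phi,\sin\phi)$, $(\cos\phi,-\sin\phi)$ and $(1,0)$ gives
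$$d(s,u)+d(s,v)+2\rho\,r(s)\ge2\rho\lambda+2\sin\phi.$$
Hence $2\ell(u,v)\ge4\sin\phi-4\rho(\sqrt{\lambda^2+1}-\lambda)$. Since $\sin\phi>\rho$, both bounds exceed $4\rho$ for large $\lambda$. □

The threshold corresponds to fuel savings of about 29%, well above the 10% used in the experiments of Bhoopalam et al. (2020).

## 5 Platoon pairs on networks

We return to trucks with a common origin and no time windows.

### 5.1 The value of changing partners

For a network with origin $o$ and at least two nodes, define
$$\kappa=\max_{u\ne v}\frac{\ell(u,v)}{\ell^*(u,v)}.$$
By (1), $1\le\kappa\le1/(1-\rho)$. The functions $d$, $\ell$ and $\ell^*$, and hence $\kappa$, can be computed in $\mathcal O(|X|^3)$ time. A *spur* is a new node joined to the network by a single edge.

**Theorem 4** *Attaching spurs does not change $\kappa$, and every instance satisfies $\Delta(2,1)\le\kappa\,\Delta(2,\infty)$. After attaching suitable spurs, some instance has $\Delta(2,1)=\kappa\,\Delta(2,2)>0$.*

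*Proof.* Let $u'$ be a spur of length $\lambda$ at $u$. For two distinct destinations, $u'$ is a worse split point than $u$. Thus $\ell$ is unchanged on the old nodes, and $\ell(u',v)=\ell(u,v)+(1-\rho)\lambda$ for every old node $v$. A chain gains nothing by visiting $u'$ in place of $u$, so the same two statements hold for $\ell^*$. Hence $\kappa$ is unchanged. The upper bound follows from Proposition 1, since $\mu(\ell)\le\kappa\,\mu(\ell^*)$.

Choose $u,v$ attaining $\kappa$ and a chain $u=x_0,\dots,x_m=v$ attaining $\ell^*(u,v)$. Attach a spur of length $\lambda\ge d(u,v)/(1-\rho)$ at each of $x_1,\dots,x_{m-1}$. Send two trucks to each spur, one truck to $u$ and one to $v$. A matching that separates the two trucks of a spur weighs at least $(1-\rho)\lambda\ge\ell(u,v)$. So $\Delta(2,1)=\ell(u,v)$.

With two platoons per trip, form $m$ pairs at $o$. Pair $i$ drives to an optimal split point for $(x_{i-1},x_i)$, and its trucks continue alone to these two nodes. At each interior node of the chain, the two arriving trucks platoon along the spur. The loss is $\ell^*(u,v)=\Delta(2,1)/\kappa$, and the upper bound shows that this is optimal. □

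Suppose that for all $u,v$, some node lies on a shortest path between each two of $o,u,v$. Splitting at this node gives $\ell=(1-\rho)d$, so $\kappa=1$. One partner therefore suffices on trees and on rectangular grids. The network in Section 1 has the other extreme value, $\kappa=1/(1-\rho)$.

### 5.2 Hardness of improving on matching

By Theorem 4, matching approximates the minimum loss within $1/(1-\rho)$ on every network. We now show that this guarantee is best possible. The result concerns the loss, not the total cost.

We use the following lemma, which is proved in Appendix A. A *through path* in a graph with two terminals is a simple path between the terminals.

**Lemma 1** *Fix $\varepsilon\in(0,1)$. Consider a two-terminal multigraph $H$ whose edges carry labels, with $L$ different labels in total, and whose through paths all have $L$ edges. It is NP-hard to distinguish between the following cases:*

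- *Yes: some through path carries all $L$ labels.*
- *No: every through path carries at most $\varepsilon L$ different labels.*

**Theorem 5** *Fix a rational $\rho\in(1/2,1)$, a limit $M\in\{2,3,\dots,\infty\}$ and a constant $1\le\alpha<1/(1-\rho)$. On networks with a common origin and no time windows, it is NP-hard to find a $(2,M)$ plan with loss at most $\alpha\,\Delta(2,M)$.*

*Proof.* Choose $\varepsilon>0$ with $\alpha(1-\rho)<1-\varepsilon$, and take $H$ from Lemma 1. Put $\lambda=\lceil2L/(1-\rho)\rceil$. We build a network as follows.

1. Subdivide each edge $e$ of $H$ by a midpoint $z_e$ into two *short* edges of length 1.
2. Join $o$ to each original vertex of $H$ by a *long* edge of length $\lambda$.
3. For each label $w$, add a node $y_w$. Join it by a long edge to every midpoint whose edge has label $w$.

One truck travels to each terminal of $H$, and two trucks travel to each $y_w$.

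The original vertices, midpoints and label nodes are at distances $\lambda$, $\lambda+1$ and $2\lambda+1$ from $o$. Traversing any edge therefore changes $r$ by exactly its length, either outward or inward. We expand all legs into edge traversals. By Property 1, a truck loses $1-\rho$ per unit length driven alone, plus $2\rho$ per unit length driven inward.

In the Yes case, take a through path with all $L$ labels. Send one pair from $o$ to each of its $L+1$ original vertices. One truck stays at each terminal. The others drive alone to the adjacent midpoints on the path, so that each midpoint receives two trucks. These two platoon to the corresponding label node. Each truck joins at most two platoons, and the loss is $2(1-\rho)L$.

In the No case, we show that every $(2,\infty)$ plan loses at least $2(1-\varepsilon)L$. We may assume that no long edge is driven alone or inward, since either would lose at least $2L$. Thus a truck that reaches a label node stays there.

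In the multigraph of solo traversals, the only vertices of odd degree are the two terminals. This multigraph therefore contains a simple path between them, which uses only short edges. The path is the subdivision of a through path, so it has $L$ midpoints. Driving its edges alone loses $2(1-\rho)L$.

Call a midpoint $z_e$ on this path *clean* if no truck drives inward along either of its short edges. Both of these edges are used, so at least two trucks arrive at a clean midpoint. They can only continue to the node of its label and stay there. Exactly two trucks end at that node, so there is at most one clean midpoint for each label on the path. At least $(1-\varepsilon)L$ midpoints are therefore not clean, and each of them adds a loss of at least $2\rho$. The total loss is at least
$$2(1-\rho)L+2\rho(1-\varepsilon)L\ge2(1-\varepsilon)L>\alpha\cdot2(1-\rho)L.$$
An $\alpha$-approximation would thus distinguish the two cases. □

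## 6 Concluding remarks

For two-truck platoons from a common origin without time windows, the value of changing partners is governed by the triangle inequality for the pair loss. It holds in every normed plane and in CAT(0) spaces, where matching is exact. On general networks it can fail by a factor $1/(1-\rho)$, and no polynomial-time algorithm guarantees a smaller constant factor on the loss unless P = NP.

Neither assumption can simply be dropped, even on a line. The trips $0\to2$, $0\to1$ and $1\to2$ have different origins, and they achieve zero loss only if the first truck changes partners. For time windows, let four trucks leave point 0. Two are bound for point 1 and must leave exactly at times 0 and 1. The other two are bound for point 2 and are flexible. Zero loss requires that each flexible truck escorts an inflexible one before the two flexible trucks join. In particular, our theorems do not apply directly to the time-constrained Rotterdam instances that prompted the question, although $\mu(\ell^*)$ remains a valid lower bound on their loss.

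We leave open the complexity of the setting $(3,\infty)$ with a common origin in the Euclidean plane, and whether Theorem 5 holds for planar networks.

## A Proof of Lemma 1

We use Proposition 3.2 of Ezra et al. (2023). Fix $B>1$ and $0<\delta<1/e$. Given an integer $t$ and a family $\mathcal F$ of subsets of a finite set $U$, each of size $|U|/t$, it is NP-hard to distinguish between two cases:

1. Some $t$ sets cover $U$.
2. For every $\beta\le B$, any $\beta t$ sets cover at most a fraction $1-e^{-\beta}+\delta$ of $U$.

Choose an integer $B\ge2/\varepsilon$, put $\delta=e^{-B}/2$, and choose $h$ with $(1-\delta)^h\le\varepsilon/2$. In case 1, the $t$ sets partition $U$. In case 2, any collection of at most $Bt$ sets misses at least a fraction $\delta$ of $U$. We may assume that $\mathcal F$ covers $U$.

We define two-terminal graphs $H_j$ whose labels are the words of length $j$ over $U$. The graph $H_0$ is a single edge labeled by the empty word. The graph $H_j$ consists of $t$ stages in series. Each stage has one parallel branch for every $S\in\mathcal F$. The branch for $S$ consists of copies of $H_{j-1}$ in series, one for each $u\in S$, and the labels in that copy receive the prefix $u$.

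Let $H=H_h$. It has $(|\mathcal F||U|)^h$ edges, which is polynomial because $h$ is a constant. It has $L=|U|^h$ labels. A through path chooses one branch in every stage and crosses every copy on that branch, so by induction it has $L$ edges.

In case 1, choose the sets of the partition in the $t$ stages of every copy that the path crosses. The resulting through path carries each label exactly once.

In case 2, fix any through path. For a word $w$ of length $j$, let $k_w$ be the number of copies of $H_{h-j}$ with prefix $w$ that the path crosses. For $j<h$, the path chooses $k_wt$ sets in these copies, counted with multiplicity, and $k_{wu}$ is the number of those sets that contain $u$. Hence the average of $k_{wu}$ over $u\in U$ is $k_w$. It follows that the average of $k_w$ over all words of a given length is 1.

Let $\pi_j$ be the fraction of words of length $j$ with $k_w>0$. At most a fraction $1/B$ of these-length words have $k_w>B$, so at least a fraction $\pi_j-1/B$ have $1\le k_w\le B$. For each such word, $k_{wu}=0$ for at least a fraction $\delta$ of the letters $u$. Also, $k_w=0$ implies $k_{wu}=0$ for all $u$. Therefore
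$$\pi_{j+1}\le\pi_j-\delta\,(\pi_j-1/B).$$
Since $\pi_0=1$, this gives $\pi_h\le1/B+(1-\delta)^h\le\varepsilon$. The path thus carries at most $\varepsilon L$ different labels. □
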